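\documentclass{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\operatorname{H}}
\newcommand{\GV}{\operatorname{GV}}
\newcommand{\LP}{\operatorname{LP}}

\begin{document}
\title{The entropy bound for $n/2$-wise independence\\ stops at R\'enyi order two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint entropy of $n$ unbiased, $n/2$-wise independent bits is at least $n-\log(n+1)$, and so is their R\'enyi entropy of order $2$. We show that $2$ is the last such order: for every fixed $\alpha>2$, the R\'enyi entropy of order $\alpha$ can be $n-\Omega(n)$. We also show that it is always at least $n-O((\alpha-2)^6n+\log n)$.

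For $\delta n$-wise independence with fixed $0<\delta<1/2$, the entropy of any fixed order above $2$ can be $\Omega(n)$ below the Gilbert--Varshamov value. For fixed $1/2<\delta<1$, it is $n-O(1)$ on an interval of orders above $2$, and the length of this interval tends to zero as $\delta\to1/2$.
\end{abstract}

\section{Introduction}

This note is about the R\'enyi entropies of unbiased bits with bounded independence. For $\alpha>0$ with $\alpha\neq1$, the \emph{R\'enyi entropy of order $\alpha$} of a random variable $X$ on $\{0,1\}^n$ is
\[
\Ent_\alpha(X)=\frac{1}{1-\alpha}\log\sum_x\Pr(X=x)^\alpha ,
\]
where $\log$ has base $2$. It is nonincreasing in $\alpha$, and its limit $\Ent_1(X)$ at $\alpha=1$ is the Shannon entropy. For real $k$, we call $X$ \emph{$k$-wise independent} if every set of at most $k$ of its coordinates is uniformly distributed. The largest possible loss of entropy is
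\[
\Delta_\alpha(n,k)=\max\{\,n-\Ent_\alpha(X)\;:\;X\text{ is $k$-wise independent}\,\}.
\]

The standard examples come from coding theory. If a binary linear code has distance greater than $k$, then a uniform word of its dual is $k$-wise independent, and its loss at every order equals the dimension of the code. Let $\Ent(p)$ be the binary entropy function, and for $0<\delta\le1/2$ put
\[
\GV(\delta)=1-\Ent(\delta),\qquad \LP(\delta)=\Ent\Big(\tfrac12-\sqrt{\delta(1-\delta)}\Big).
\]
At $k=\delta n$, the Gilbert--Varshamov bound gives examples with loss $\GV(\delta)n-O(1)$, and the first linear programming bound~\cite{MRRW} limits all examples of this kind to $\LP(\delta)n+o(n)$ (see~\cite{Barg} for recent improvements). At $k=n/2$, a linear code never gives a loss above $\log(n+1)$.

Entropy under bounded independence was studied by Babai~\cite{Bab} and by Gavinsky and Pudl\'ak~\cite{GP}. Bhangale and Potukuchi~\cite{BP} used the method of Navon and Samorodnitsky~\cite{NS} to prove
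\begin{equation}\label{eq:BP}
\Delta_1(n,n/2)\le\Delta_2(n,n/2)\le\log(n+1),\qquad
\Delta_1(n,\delta n)\le\LP(\delta)n+o(n).
\end{equation}
They point out that the method really controls order $2$. At the other end of the scale, no point can have probability above $2^{-\Ent(\delta/2)n+o(n)}$ under $\delta n$-wise independence~\cite{BGP,GP}. Peled, Yadin and Yehudayoff~\cite{PYY} come close to this bound when $\delta$ is small. A heavy point says nothing about orders near $2$, however. By itself it accounts for a loss of at most $\big(1-\frac{\alpha}{\alpha-1}\Ent(\delta/2)\big)n+o(n)$. This is less than $\GV(\delta)n$ for $\alpha$ near $2$, and at $\delta=1/2$ it is negative for $1<\alpha\le5.29$.

So we ask: \emph{for which orders $\alpha$ does $n/2$-wise independence force $\Ent_\alpha(X)=n-o(n)$?} We know of no earlier work on this question. The answer is that it does so exactly when $\alpha\le2$. Order $2$ also plays a special role on either side of $k=n/2$, and we state this first.

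\begin{theorem}\label{thm:main}
Fix $0<\delta<1$ and $\alpha>2$, and let $n\to\infty$. The implied constants below may depend on $\delta$ and $\alpha$.
\begin{enumerate}
\item[(a)] If $\delta<1/2$, then $\LP(\delta)>\GV(\delta)$ and
\[
\Delta_\alpha(n,\delta n)\ge\Big(\GV(\delta)+\frac{\alpha-2}{2(\alpha-1)}\big(\LP(\delta)-\GV(\delta)\big)\Big)n-O(\log n).
\]
\item[(b)] If $\delta=1/2+\gamma$ with $0<\gamma<2^{-8}$, and $\alpha>2+\frac{10}{\log(1/\gamma)-8}$, then $\Delta_\alpha(n,\delta n)=\Omega(n)$.
\item[(c)] If $\delta=1/2+\gamma$ with $\gamma>0$, and $\alpha<2+\gamma^{1/3}$, then $\Delta_\alpha(n,\delta n)=O(1)$.
\end{enumerate}
\end{theorem}

The next theorem, together with~\eqref{eq:BP}, answers the question. Its proof supplies most of the tools for Theorem~\ref{thm:main}, so it comes first, in Section~\ref{sec:half}.

\begin{theorem}\label{thm:half}
For every $n\ge1$ and every real $\alpha>2$,
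\begin{align*}
\Delta_\alpha(n,n/2)&\ge 2^{-12\alpha/(\alpha-2)}\,n-3\log(n+2)-3,\\
\Delta_\alpha(n,n/2)&\le 2^{21}(\alpha-2)^6\,n+2\log(n+1)+6.
\end{align*}
\end{theorem}

Here $\alpha$ may depend on $n$. The loss is still $O(\log n)$ at $\alpha=2+n^{-1/6}$, and it is $\Omega(\sqrt n)$ at $\alpha=2+48/\log n$. We have not optimized the constants, and we do not determine the true rate at which the linear term vanishes as $\alpha\to2$.

The same proofs give a sharp statement about rare events. By~\eqref{eq:BP} and Cauchy--Schwarz, an event of probability $2^{-m}$ under independent bits has probability at most $\sqrt{n+1}\,2^{-m/2}$ under $n/2$-wise independent bits. Among superpolynomially rare events, this square root is the right answer precisely for those that are not exponentially rare.

\begin{corollary}\label{cor:rare}
Let $m=m(n)\le n$ satisfy $m/\log n\to\infty$. Let $p(n,m)$ be the maximum of $\Pr(X\in T)$ over all $n/2$-wise independent $X$ and all $T\subseteq\{0,1\}^n$ with $|T|\le2^{n-m}$. Then $p(n,m)=2^{-(1/2+o(1))m}$ if and only if $m=o(n)$.
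\end{corollary}

Our examples have exponentially many heavy points. We start with a signed function that has only high Fourier levels and looks like a point mass near the origin, and we add up random translates of it. Their negative parts undergo square root cancellation, while the point masses survive. For $\delta<1/2$ the signed function comes from an uncertainty principle for Hamming balls, in the spirit of~\cite{NS,PS}. As $\alpha\to\infty$, the exponent in Theorem~\ref{thm:main}(a) tends to $(\GV+\LP)/2$, which is the exponent in Samorodnitsky's lower bound on Delsarte's linear program~\cite{Sam}. The upper bounds extend the positivity argument of~\cite{BP}. We replace the adjacency matrix by a power series in it that has nonnegative coefficients and grows relatively slowly on the negative axis. The function $\cosh\sqrt z$ is used in a similar way in the geometric lemma of Balister et al.~\cite{Bal}.

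\section{Preliminaries}

For $f,g:\{0,1\}^n\to\R$, let $\E[f]$ be the average of $f$, and put $\langle f,g\rangle=\E[fg]$ and $\|f\|^2=\E[f^2]$. For $S\subseteq[n]$, put $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\widehat f(S)=\langle f,\chi_S\rangle$. Plancherel's identity reads $\langle f,g\rangle=\sum_S\widehat f(S)\widehat g(S)$. We write $|x|$ for the Hamming weight, and call $f$ \emph{symmetric} if $f(x)$ depends only on $|x|$. Points of the cube are added modulo $2$.

The \emph{density} of $X$ is $f(x)=2^n\Pr(X=x)$. A function $f$ is the density of a $k$-wise independent distribution exactly when $f\ge0$, $\E[f]=1$, and $\widehat f(S)=0$ for $1\le|S|\le k$. In terms of the density,
\begin{equation}\label{eq:loss}
n-\Ent_\alpha(X)=\frac{1}{\alpha-1}\log\E[f^\alpha].
\end{equation}

We use the following standard estimates.

\begin{fact}\label{fact:std}
\begin{enumerate}
\item[(a)] For $1\le j\le n$, we have $\binom nj\ge(n/j)^j$ and $\binom nj\ge2^{n\Ent(j/n)}/(n+1)$. If $j\le n/2$, then $\sum_{i\le j}\binom ni\le2^{n\Ent(j/n)}$.
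\item[(b)] $\Ent(p)\ge4p(1-p)$ on $[0,1]$, strictly when $0<p<1/2$.
\item[(c)] (Khintchine's inequality) If $Z$ is binomial with parameters $n$ and $1/2$, then $(\E|Z-n/2|^r)^{1/r}\le\sqrt{rn}/2$ for all $r\ge1$.
\end{enumerate}
\end{fact}

Let $A$ be the adjacency matrix of the graph on $\{0,1\}^n$ that joins points at Hamming distance one. It satisfies $A\chi_S=(n-2|S|)\chi_S$. The next fact is the order $2$ bound of~\cite{BP}. For uniform distributions on sets it goes back to Friedman~\cite{Fri}.

\begin{fact}\label{fact:two}
Let $f$ be the density of a $\delta n$-wise independent distribution. If $\delta=1/2$, then $\E[f^2]\le n+1$. If $\delta>1/2$, then $\E[f^2]\le 2\delta/(2\delta-1)$.
\end{fact}

\begin{proof}
Put $s=1$ in the first case and $s=(2\delta-1)n$ in the second. Every $S$ with $|S|>\delta n$ has $n-2|S|\le-s$. Hence $0\le\langle Af,f\rangle\le n-s(\E[f^2]-1)$.
\end{proof}

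Finally, we name the signed functions from which the examples are built.

\begin{definition}[Spike]
Let $r$ be an integer with $1\le r\le n/2$. A \emph{$(k,r,V)$-spike} is a symmetric function $\psi:\{0,1\}^n\to\R$ such that
\begin{enumerate}
\item[(i)] $\widehat\psi(S)=0$ whenever $|S|\le k$, including $S=\emptyset$;
\item[(ii)] $\psi(0)=1$, and $\psi(x)\ge0$ whenever $|x|<r$ or $|x|>n-r$;
\item[(iii)] $\sum_{x\ne0}\psi(x)^2\le V$.
\end{enumerate}
\end{definition}

\section{R\'enyi entropy of $n/2$-wise independent distributions}
\label{sec:half}

This section proves Theorem~\ref{thm:half} and Corollary~\ref{cor:rare}. The first lemma turns a spike into a distribution.

\begin{lemma}\label{lem:translates}
Suppose that a $(k,r,V)$-spike exists, and that $B=\binom nr$ satisfies $VB\ge1$. Then there are a $k$-wise independent $X$ and a set $T$ with
\begin{equation}\label{eq:heavy}
|T|\le\frac{2^n}{B},\qquad \Pr(X\in T)\ge\frac{1}{(2n+4)\sqrt{VB}}.
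\end{equation}
For every $\alpha\ge2$, this $X$ satisfies
\begin{equation}\label{eq:spikeloss}
n-\Ent_\alpha(X)\ge\frac{(\alpha-2)\log B-\alpha\log V}{2(\alpha-1)}-2\log(2n+4).
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi$ be the spike, and put $\varphi=\psi-\one_{\{0\}}$ and $\theta=\sqrt{V/B}$. If $r\le|x|\le n-r$, then at least $B$ points have the same weight as $x$, so (iii) gives $|\psi(x)|\le\theta$. Together with (ii), this shows that $\varphi\ge-\theta$ everywhere. Also $\E[\varphi]=-2^{-n}$ by (i), and $\E[\varphi^2]\le2^{-n}V$. Since $e^z\le1+z+z^2$ for $z\le1$,
\[
\E\big[e^{-\varphi/\theta}\big]\le1+2^{-n}\Big(\frac1\theta+\frac V{\theta^2}\Big)\le1+\frac{2B}{2^n}.
\]
The last step uses $1/\theta=\sqrt{B/V}\le B$.

Let $N=\lfloor2^n/B\rfloor\ge2^{n-1}/B$, and choose $c_1,\dots,c_N\in\{0,1\}^n$ independently and uniformly. For each fixed $x$, Markov's inequality gives
\[
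\Pr\Big(\sum_{j=1}^N\varphi(x+c_j)\le-(n+2)\theta\Big)\le e^{-(n+2)}\Big(1+\frac{2B}{2^n}\Big)^N\le e^{-n}.
\]
As $2^ne^{-n}<1$, we can fix the $c_j$ so that this event occurs for no $x$. Then
\[
f(x):=1+\frac{1}{(n+2)\theta}\sum_{j=1}^N\psi(x+c_j)\ \ge\ \frac{|\{j:c_j=x\}|}{(n+2)\theta}\ \ge\ 0 .
\]
Translation only changes the signs of Fourier coefficients. So by (i), $f$ is the density of a $k$-wise independent $X$. For $T=\{c_1,\dots,c_N\}$ we get
\[
\Pr(X\in T)\ge\frac{N}{2^n(n+2)\theta}\ge\frac1{(2n+4)B\theta},
\]
which is~\eqref{eq:heavy}. H\"older's inequality gives $\E[f^\alpha]\ge B^{\alpha-1}\Pr(X\in T)^\alpha$. Now~\eqref{eq:spikeloss} follows from~\eqref{eq:loss} and $\alpha/(\alpha-1)\le2$.
\end{proof}

By~\eqref{eq:spikeloss}, orders close to $2$ need a spike with $\log V$ much smaller than $\log B\ge r\log(n/r)$. Interpolation gives one with $\log V=O(r+\log n)$.

\begin{lemma}\label{lem:spikehalf}
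For every integer $r$ with $1\le r\le n/1024$, there is a $(k,r,V)$-spike with $k=n/2+\sqrt{rn}/8$ and $V=(n+1)2^{10r}$.
\end{lemma}

\begin{proof}
Put $w=\sqrt{rn}$, so that $r\le w/32$ and $w\le n/32$. Let $j_0$ be the least even integer greater than $k$, and let $s$ be the least even integer with $s\ge w/(2r)$. Set $j_i=j_0+is$ for $0\le i\le r$. These numbers are even, and
\[
k<j_i\le\frac n2+\frac w8+2+\frac w2+2r\le\frac n2+\frac{3w}4\le n .
\]
Let $\ell_i(t)=\prod_{l\ne i}(t-j_l)/(j_i-j_l)$ be the Lagrange polynomials for these nodes. With $Z$ as in Fact~\ref{fact:std}(c), define
\[
a_i=\E[\ell_i(Z)],\qquad \psi=\sum_{i=0}^r a_i\binom n{j_i}^{-1}\sum_{|S|=j_i}\chi_S .
\]
This function is symmetric and satisfies (i).

For (ii), fix $x$ and let $q_x(j)$ be the average of $\chi_S(x)$ over the sets of size $j$. We have $\chi_S(x)=\prod_{l:\,x_l=1}(1-2\cdot\one_{l\in S})$, and a random set of size $j$ contains $t$ given elements with probability $\binom jt/\binom nt$. So $q_x$ is a polynomial of degree at most $|x|$. When $|x|\le r$, interpolation is therefore exact, and
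\[
\psi(x)=\sum_ia_iq_x(j_i)=\E[q_x(Z)]=2^{-n}\sum_{S\subseteq[n]}\chi_S(x)=\one_{\{0\}}(x).
\]
Since every $j_i$ is even, $\psi$ is unchanged when all coordinates are flipped. This proves (ii).

For (iii), note that
\[
|\ell_i(t)|\le\frac{(|t-n/2|+3w/4)^r}{s^r\,i!\,(r-i)!}.
\]
Fact~\ref{fact:std}(c) and Minkowski's inequality give
\[
\sum_i|a_i|\le\frac{2^r(5w/4)^r}{s^r\,r!}\le\frac{(5r)^r}{r!}\le(5e)^r .
\]
By Fact~\ref{fact:std}(a) and (b),
\[
2^n\binom n{j_i}^{-1}\le(n+1)2^{(2j_i-n)^2/n}\le(n+1)2^{9r/4}.
\]
Plancherel's identity now yields
\[
\sum_x\psi(x)^2=2^n\sum_ia_i^2\binom n{j_i}^{-1}\le(n+1)\big(25e^2\cdot2^{9/4}\big)^r\le(n+1)2^{10r}.\qedhere
\]
\end{proof}

For the upper bound, we show that very heavy points contribute little to $\E[f^2]$. Consider the entire function
\[
F(z)=\sum_{j\ge0}\frac{z^j}{(3j)!},
\]
and let $F_0(z)=(F(z)+F(-z))/2$ be its even part.

\begin{fact}\label{fact:F}
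For $t\ge0$, we have $e^t/5\le F(t^3)\le e^t$. For $z\le0$, we have $F(z)^2\le20F_0(z)$.
\end{fact}

\begin{proof}
Averaging $e^{\omega t}$ over the cube roots of unity $\omega$ gives, for all real $t$,
\[
3F(t^3)=e^t+2e^{-t/2}\cos(\sqrt3\,t/2).
\]
Let $t\ge0$. The series shows that $1\le F(t^3)\le e^t$, so $e^t\le3F(t^3)+2\le5F(t^3)$. The formula also gives $|F(-t^3)|\le e^{t/2}$ and
\[
6F_0(t^3)\ge e^t-2-2e^{t/2}\ge e^t/2-4 .
\]
As $F_0\ge1$ on $\R$, we get $F(-t^3)^2\le e^t\le12F_0(t^3)+8\le20F_0(-t^3)$.
\end{proof}

The next lemma allows $\delta>1/2$, which we need in Section~\ref{sec:general}.

\begin{lemma}\label{lem:tail}
Let $1/2\le\delta<1$, and let $f$ be the density of a $\delta n$-wise independent distribution. Put $\kappa=1-1/(2\delta)$ and $W=\kappa I+(1-\kappa)A/n$. For $D\ge0$, let $P_D$ be the common value of the diagonal entries of the matrix $F(D^3W)$. Then
\[
\E\big[f^2\one_{f>e^D}\big]\le\frac{22\,\E[f^2]}{P_D}.
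\]
\end{lemma}

\begin{proof}
The eigenvalue of $W$ on $\chi_S$ is $\xi_S=1-|S|/(\delta n)$, which is negative when $|S|>\delta n$. Let $h=f\one_{f>e^D}$ and $Y=\langle h,F(D^3W)h\rangle$. All powers of $W$ have nonnegative entries, and $0\le h\le f$. Therefore
\begin{equation}\label{eq:pos}
P_D\,\E[h^2]\le Y,\qquad\langle h,F_0(D^3W)h\rangle\le Y,\qquad Y\le\langle h,F(D^3W)f\rangle .
\end{equation}
Expanding the last inequality in the Fourier basis gives
\[
Y\le F(D^3)\,\E[h]+\sum_{|S|>\delta n}F(D^3\xi_S)\,\widehat h(S)\widehat f(S).
\]
The first term is at most $e^D\E[h]\le\E[h^2]\le\E[f^2]$. For the sum, we use Cauchy--Schwarz, Fact~\ref{fact:F}, and the positivity of $F_0$ on $\R$. By the middle inequality of~\eqref{eq:pos}, the sum is at most
\[
\Big(20\sum_{S\subseteq[n]}F_0(D^3\xi_S)\widehat h(S)^2\Big)^{1/2}\|f\|\le\sqrt{20Y}\,\|f\|\le\frac Y2+10\,\E[f^2].
\]
Hence $Y\le22\,\E[f^2]$, and the first inequality of~\eqref{eq:pos} finishes the proof.
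\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
For the lower bound, let $r=\lfloor2^{-12\alpha/(\alpha-2)}n\rfloor\le n/1024$. There is nothing to prove if $r=0$. Otherwise, apply Lemma~\ref{lem:translates} to the spike of Lemma~\ref{lem:spikehalf}. We have
\[
(\alpha-2)\log B\ge(\alpha-2)\,r\log(n/r)\ge12\alpha r,\qquad\log V=10r+\log(n+1).
\]
So~\eqref{eq:spikeloss} gives
\[
\Delta_\alpha(n,n/2)\ge r-\log(n+1)-2\log(2n+4)\ge(r+1)-3\log(n+2)-3,
\]
as required.

For the upper bound, let $f$ be the density of an $n/2$-wise independent distribution. We use Lemma~\ref{lem:tail} with $W=A/n$. Given $0\le D\le n$, let $l=\lfloor(D^6/n)^{1/5}/16\rfloor\le n$. We claim that $P_D\ge e^l$, which is clear if $l=0$. Suppose $l\ge1$. Flipping $l$ distinct coordinates and then flipping them back in any order gives $\binom nl(l!)^2\ge(nl/e^2)^l$ closed walks of length $2l$ from each point. Keeping only the term $j=2l$ of the series for $F$, we obtain
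\[
P_D\ge\frac{D^{6l}}{(6l)^{6l}}\Big(\frac l{e^2n}\Big)^l=\Big(\frac{D^6}{6^6e^2\,l^5n}\Big)^l\ge\Big(\frac{16^5}{6^6e^2}\Big)^l\ge e^l .
\]
Since $22e<60$, Lemma~\ref{lem:tail} and Fact~\ref{fact:two} give
\begin{equation}\label{eq:tail}
\E\big[f^2\one_{f>e^D}\big]\le60(n+1)\exp\Big(-\tfrac1{16}(D^6/n)^{1/5}\Big)\qquad(0\le D\le n).
\end{equation}
Put $\varepsilon=\alpha-2$. Every density satisfies $f\le2^n<e^n$, and so
\begin{equation}\label{eq:layers}
\E[f^\alpha]\le1+\sum_{D=0}^{n-1}e^{\varepsilon(D+1)}\,\E\big[f^2\one_{f>e^D}\big].
\end{equation}
The quantity $\varepsilon D-\frac1{16}(D^6/n)^{1/5}$ is negative unless $D\le(16\varepsilon)^5n$, so it never exceeds $2^{20}\varepsilon^6n$. Therefore
\[
\E[f^\alpha]\le60(n+1)^2\exp\big(\varepsilon+2^{20}\varepsilon^6n\big).
\]
Taking logarithms and dividing by $1+\varepsilon$ gives the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rare}]
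Fact~\ref{fact:two} gives $p(n,m)\le\sqrt{n+1}\,2^{-m/2}$. Suppose $m=o(n)$, and let $r$ be the least integer with $B=\binom nr\ge2^m$. For large $n$ we have $1\le r\le\lceil m\rceil=o(n)$ and $B\le n2^m$. Thus $r\log(n/r)\le m+\log n$, which forces $r=o(m)$. The spike of Lemma~\ref{lem:spikehalf} then has $V=2^{o(m)}$, and~\eqref{eq:heavy} gives $p(n,m)\ge2^{-(1/2+o(1))m}$.

Conversely, suppose $m\ge cn$ along a subsequence, for some $c>0$. Choose $D$ with $e^D=2^{m/4}$. For any admissible $X$ and $T$, Cauchy--Schwarz and~\eqref{eq:tail} give
\[
\Pr(X\in T)\le e^D2^{-m}+2^{-m/2}\,\E\big[f^2\one_{f>e^D}\big]^{1/2}\le2^{-m/2-\Omega(n)}
\]
along that subsequence.
\end{proof}

\emph{Remark:} One distribution can serve for all orders at once. For each $1\le r\le n/1024$, let $f_r$ be the density given by Lemmas~\ref{lem:translates} and~\ref{lem:spikehalf}. Give each $f_r$ weight $n^{-2}$, and give the remaining weight to the uniform distribution. The mixture $f$ is $n/2$-wise independent. Since $\|f_r-1\|\le\sqrt n$, we have $\|f-1\|\le n^{-1/2}$, so its loss is $o(1)$ at every order $\alpha\le2$. Since $f\ge n^{-2}f_r$, its loss is $\Omega(n)$ at every fixed order $\alpha>2$.

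\section{R\'enyi entropy of $k$-wise independent distributions for $k=\Theta(n)$}
\label{sec:general}

When $k=\delta n$ with $\delta<1/2$, there are spikes for which $V$ is exponentially small. The reason is that a function of degree at most $k$ cannot be concentrated on two small antipodal balls. We can therefore cancel the low Fourier levels of a point mass cheaply, using a function supported away from those balls.

\begin{lemma}\label{lem:spikelow}
Let $k\ge0$ and $1\le r\le n/2$ be integers with
\begin{equation}\label{eq:radius}
2\sqrt{r(n-r+1)}\le n-2k-1,
\end{equation}
and put $K=\sum_{i\le k}\binom ni$. Then there is a $(k,r,4n^2K/2^n)$-spike.
\end{lemma}

\begin{proof}
Let $M=\{x:r\le|x|\le n-r\}$, and let $\mathcal P$ be the span of the $\chi_S$ with $|S|\le k$. We first show that
\begin{equation}\label{eq:uncertainty}
\|g\|\le2n\,\|g\one_M\|\qquad\text{for all }g\in\mathcal P.
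\end{equation}
Write $v=g\one_M$ and $u=g-v$, and let $u_i$ be the part of $u$ on the points of weight $i$. The edges between weights $i-1$ and $i$ form a biregular bipartite graph with degrees $n-i+1$ and $i$. Hence
\[
\langle Au_{i-1},u_i\rangle\le\sqrt{i(n-i+1)}\,\|u_{i-1}\|\,\|u_i\|.
\]
The right side vanishes unless $i\le r-1$ or $i\ge n-r+2$, and in those cases $i(n-i+1)\le r(n-r+1)$. Summing over $i$ and using~\eqref{eq:radius},
\[
\langle Au,u\rangle\le2\sqrt{r(n-r+1)}\,\|u\|^2\le(n-2k-1)\|g\|^2 .
\]
Since $g\in\mathcal P$ and $A$ has operator norm $n$,
\begin{align*}
(n-2k)\|g\|^2\le\langle Ag,g\rangle&=\langle Au,u\rangle+\langle A(g+u),v\rangle\\
&\le(n-2k-1)\|g\|^2+2n\|g\|\,\|v\| .
\end{align*}
This proves~\eqref{eq:uncertainty}.

It follows that $\sum_{x\in M}g(x)g'(x)$ is an inner product on $\mathcal P$. So there is a unique $q\in\mathcal P$ with
\[
\sum_{x\in M}g(x)q(x)=g(0)\qquad\text{for all }g\in\mathcal P.
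\]
By uniqueness, $q$ is symmetric. The function $\psi=\one_{\{0\}}-q\one_M$ is orthogonal to $\mathcal P$ and agrees with $\one_{\{0\}}$ outside $M$, so it satisfies (i) and (ii). For (iii), let $Q=\sum_{x\in M}q(x)^2$. Taking $g=q$, and then using Cauchy--Schwarz and~\eqref{eq:uncertainty}, we get
\[
Q=q(0)=\sum_{|S|\le k}\widehat q(S)\le\sqrt K\,\|q\|\le2n\sqrt{KQ/2^n}.
\]
Hence $Q\le4n^2K/2^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $\rho=\frac12-\sqrt{\delta(1-\delta)}$. Then $0<\rho<1/2$ and $4\rho(1-\rho)=(1-2\delta)^2$. By Fact~\ref{fact:std}(b),
\[
\Ent(\rho)+\Ent(\delta)>4\rho(1-\rho)+4\delta(1-\delta)=1,
\]
which is the familiar inequality $\LP(\delta)>\GV(\delta)$.

Let $k=\lfloor\delta n\rfloor$, and let $r\le n/2$ be the largest integer satisfying~\eqref{eq:radius}. Then $r=\rho n+O(1)$, so $\log B\ge\LP(\delta)n-O(\log n)$. By Lemma~\ref{lem:spikelow} and Fact~\ref{fact:std}(a), there is a $(k,r,V)$-spike with $V=4n^22^{-\GV(\delta)n}$. For large $n$ we have $VB\ge1$, and~\eqref{eq:spikeloss} gives
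\[
\Delta_\alpha(n,\delta n)\ge\frac{(\alpha-2)\LP(\delta)+\alpha\GV(\delta)}{2(\alpha-1)}\,n-O(\log n).
\]
This is the stated bound.

(b) Let $r=\lceil64\gamma^2n\rceil$. Then $\sqrt{rn}/8\ge\gamma n$, and $r\le n/1024$ for large $n$. Apply Lemma~\ref{lem:translates} to the spike of Lemma~\ref{lem:spikehalf}. Since $\log(n/r)\to2\log(1/\gamma)-6$,
\[
(\alpha-2)\log B-\alpha\log V\ge r\Big(2(\alpha-2)\big(\log(1/\gamma)-8\big)-20-o(1)\Big).
\]
By the assumption on $\alpha$, the right side is $\Omega(n)$.

(c) Let $f$ be the density of a $\delta n$-wise independent distribution. In Lemma~\ref{lem:tail} we have $\kappa=2\gamma/(1+2\gamma)\ge\gamma$, so $W\ge\gamma I$ entrywise. By Fact~\ref{fact:F},
\[
P_D\ge F(D^3\gamma)\ge\tfrac15e^{D\gamma^{1/3}}.
\]
Also $\E[f^2]\le1/\kappa\le1/\gamma$ by Fact~\ref{fact:two}. Lemma~\ref{lem:tail} and~\eqref{eq:layers} now give
\[
\E[f^\alpha]\le1+\frac{110\,e^{\alpha-2}}{\gamma}\sum_{D\ge0}e^{(\alpha-2-\gamma^{1/3})D}.
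\]
The series converges, and the bound does not depend on $n$.
\end{proof}

Since $\LP(\delta)\to0$ as $\delta\to1/2$, Theorem~\ref{thm:half} also shows that the second bound in~\eqref{eq:BP} fails at any fixed order $\alpha>2$ once $\delta$ is close enough to $1/2$. Thus neither theorem of~\cite{BP} extends to a fixed order above $2$.

\end{document}
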